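# Quasi-Polynomial Extended Formulations for the Intersection of Continuous Mixing Polyhedra and for Mixed-Integer Dual Network Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the mixed-integer dual network sets

$$X^{\rm DN}=\{x : Ax\ge b,\ x_i\in\mathbb Z,\ i\in I\},$$

where $A$ is totally unimodular with at most two nonzero entries per row and $b$ is rational. Up to a change of variables, they include every intersection of continuous mixing sets with rational data. The known extended formulations for this class list the fractional parts of the vertices, and there can be exponentially many of these. We construct an exact linear extended formulation of $\mathrm{conv}(X^{\rm DN})$ of size $2^{O(\log^6M)}$, where $M$ is the binary encoding length of $(A,b)$. The same bound follows for the set of capacities and supplies that admit a transshipment over time, when the transit times and the horizon are rational.

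**Keywords:** integer programming, extended formulations, mixing sets, flows over time.

## 1 Introduction

The continuous mixing set is a basic relaxation of lot-sizing with constant capacities and backlogging. Its convex hull was described by Miller and Wolsey [12] and Van Vyve [19]. Conforti, Di Summa and Wolsey [2] considered the *intersection set*

$$X^{\rm I}=\{(\sigma,r,y)\in\mathbb R^n_+\times\mathbb R^n_+\times\mathbb Z^n_+:\ \sigma_k+r_t+y_t\ge b_{kt},\ 1\le k,t\le n\}.$$

They gave two extended formulations of its convex hull, both built on a list of the fractional parts that occur at the vertices. They also proved that this list can be exponentially long, even when $0<b_{kt}<1$.

If $r_t+y_t$ is taken as a variable in place of $r_t$, then $X^{\rm I}$ becomes a *mixed-integer dual network set*

$$X^{\rm DN}=\{x: Ax\ge b,\ x_i\in\mathbb Z,\ i\in I\},$$

where $A$ is totally unimodular with at most two nonzero entries per row. This class was introduced by Conforti, Di Summa, Eisenbrand and Wolsey [1]. It also contains the mixed-integer vertex covers of bipartite graphs [3,4]. The formulation in [1] again grows with the number of fractional parts, so in general it is only pseudo-polynomial.

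Zambelli [21] recently showed that linear optimization over $X^{\rm DN}$ is strongly polynomial. This gives no bound on the size of a formulation, as the matching polytope shows [15]. For polytopes, efficient optimization yields a representation as a difference of two small linear programs [10], but not as a projection of one. To our knowledge, no subexponential formulation was known for $\mathrm{conv}(X^{\rm I})$ or $\mathrm{conv}(X^{\rm DN})$.

We show that the exponential size can always be avoided. An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it, and its *size* is its encoding length.

**Theorem 1.** *Let $A$ be totally unimodular with at most two nonzero entries per row, let $b$ be rational, and let $M$ be the encoding length of $(A,b)$. For every $I$, an extended formulation of $\mathrm{conv}(X^{\rm DN})$ of size $2^{O(\log^6M)}$ can be constructed in time $2^{O(\log^6M)}$. The same holds for $\mathrm{conv}(X^{\rm I})$ with rational $b_{kt}$.*

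The integer variables need not be bounded, and nothing is assumed about the denominators of $b$. For the instances with exponentially many fractional parts in [2], the size is $2^{O(\log^6n)}$. We do not obtain a polynomial bound, and we have not optimized the exponent.

The formulation is a Sherali–Adams relaxation [17] of polylogarithmic level, applied to the binary digits of a point and to algebraic fingerprints of them. Fingerprints allow one to compare a coordinate with any threshold without listing the thresholds, but the answer is occasionally wrong. An exact formulation cannot afford errors at points where a valid inequality is tight. We therefore act on a fingerprint only after finding a few digits which prove that the inequality has slack. That slack then pays for the errors.

Several ingredients are borrowed.

- The lattice structure of the set is that of L-convexity [13,21].
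- Our valid inequalities come from flows in a time-expanded network [6,1]. Their construction is close to that of lexicographically maximum flows over time [8].
- Comparison by fingerprints is due to Nisan [14], and binary search along a path is used as in Karchmer and Wigderson [9].
- The link between protocols and formulations goes back to Yannakakis [20]; see also [5].

The paper is organized as follows. In Sect. 2 we construct the valid inequalities. We show that their slack is almost linear in a continuous variable, except where an integer variable controls it. Sect. 3 gives the formulation. In Sect. 4 we show how to find short proofs of slack. In Sect. 5 we prove exactness and apply the result to transshipments over time.

## 2 Valid Inequalities and Their Slacks

### 2.1 A Normal Form

Let $(V,E)$ be a loopless digraph with $n\ge2$ nodes and $m$ arcs. Let $I\subseteq V$ be a nonempty set of *terminals*, let $b\in\mathbb Z^E$, and let $N\ge2$ be an integer. For $e=(u,v)$ put $r_e(x)=x_v-x_u-b_e$, and define

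$$P=\{x\in\mathbb R^V: r_e(x)\ge0,\ e\in E\},\qquad Y=\{x\in P\cap\mathbb Z^V: x_I\in N\mathbb Z^I\}.$$

We assume that $P(y)=\{x\in P:x_I=y\}$ is nonempty for every $y\in\mathbb R^I$.

Let $L$ be a power of two with $N,\|b\|_\infty<2^{L-4}$. For integral $x$ write $x_v=Nq_v+\xi_v$ with $0\le\xi_v<N$, and put

$$U=\{x\in\mathbb Z^V: x_I\in N\mathbb Z^I,\ 0\le q_v<2^{L-4},\ v\in V\}.$$

From now on $M\ge\max\{n,m,L\}$, and $M$ exceeds a suitable absolute constant.

**Proposition 2.** *In time $2^{O(\log^6M)}$ one can construct an extended formulation of a polytope $Q$ with $Y\cap U\subseteq Q\subseteq\mathrm{conv}(Y)$.*

*Proof of Theorem 1 from Proposition 2.* Assume that $Ax\ge b$ is feasible and has no zero rows. After some variables are negated, every row has at most one $+1$ and at most one $-1$ [7]. Replace each $x_v$ by $x_v-x_0$, where $x_0$ is a new integer variable, and scale by a common denominator $N\ge2$ of $b$.

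For each variable $x_i$ that must now lie in $N\mathbb Z$, drop this requirement. Add a terminal $y_i$ and two variables $x_i^+,x_i^-$, with

$$x_i^-\le x_i\le x_i^+,\qquad x_i^-\le y_i\le x_i^+ .$$

This gives the normal form. The equations $x_i^+=x_i^-$ define a face $P'$ of $P$. By total unimodularity, $\mathrm{conv}(X^{\rm DN})$ is a linear image of $\mathrm{conv}(Y\cap P')=\mathrm{conv}(Y)\cap P'$.

A nonempty integer hull is generated by its recession cone and by integer points of polynomial encoding length [16, Theorem 17.1]. These points can be translated along $N\mathbf 1$ without changing their images. So for some polynomially bounded $L$ they lie in $U$. Then $\mathrm{conv}(X^{\rm DN})$ is the sum of the image of $Q\cap P'$ and the cone $\{x:Ax\ge0\}$. □

### 2.2 A Separating Inequality

Fix $\bar x\notin\mathrm{conv}(Y)$. Start from $y^0=N\lfloor\bar x_I/N\rfloor$ and raise the terminals by $N$ one at a time, in order of decreasing $\bar x_i-y^0_i$. This gives points $y^0,\dots,y^{|I|}$ such that $\bar x_I$ is a convex combination $\sum_j\mu_jy^j$.

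The polyhedra $P(y^j)$ are integral, so $\bar x\notin\sum_j\mu_jP(y^j)$. Hence there is a vector $c$, supported on $V\setminus I$, such that $f(y)=\min\{cx:x\in P(y)\}$ is finite for all $y$ and

$$c\bar x<\textstyle\sum_j\mu_jf(y^j).\tag{1}$$

For a vector $\psi$ on the arcs at $v$, its *signed sum* at $v$ is the sum over entering arcs minus the sum over leaving arcs. A *flow* is a vector $\psi\in\mathbb R^E_+$ with signed sum $c_v$ at every $v\notin I$. The flows are the dual solutions of the program defining $f(y)$. Let $\psi^y$ be the optimal flow of least Euclidean norm. For $x\in P$ put

$$\mathrm{exc}(x)=cx-f(x_I)=\textstyle\sum_e\psi^{x_I}_er_e(x).$$

**Lemma 3.** *Let $x,x'\in P$ with $x_I\le x'_I$, and let $e$ be an arc at $v\notin I$. Then*

$$|\psi^{x_I}_e-\psi^{x'_I}_e|\,(x_v-x'_v)\le\mathrm{exc}(x)+\mathrm{exc}(x').$$

*Proof.* Write $\psi,\psi'$ for the two flows. Decompose $\psi'-\psi$ conformally into cycles and paths between terminals.

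No cycle $C$ occurs. Indeed, $\psi+\epsilon C$ and $\psi'-\epsilon C$ would be flows, and their dual values would change by opposite amounts. Both would therefore be optimal, with a smaller sum of squared norms.

Take a path containing $e$ and follow it from $v$ to its last node, where $x-x'\le0$. The difference $x-x'$ decreases by at most $r_{e'}(x')$ along a forward arc $e'$, and by at most $r_{e'}(x)$ along a backward arc. The total weight of the paths is at most $\psi'_{e'}$ on a forward arc and at most $\psi_{e'}$ on a backward arc. Summing over the paths through $e$ gives the inequality. □

Let $T=|I|N$. Define $y(\lambda)$ by $y(jN)=y^j$, by linear interpolation in between, and by $y(\lambda+T)=y(\lambda)+N\mathbf1$. We choose integral optimal solutions $\alpha^\lambda\in P(y(\lambda))$, $\lambda\in\mathbb Z$, with

$$\alpha^\lambda\le\alpha^{\lambda+1}\le\alpha^\lambda+\mathbf1,\qquad\alpha^{\lambda+T}=\alpha^\lambda+N\mathbf1 .$$

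To do so, note that if $x,x'$ are optimal for $y\le y'$, then their componentwise minimum $x\wedge x'$ and maximum $x\vee x'$ are optimal for $y$ and $y'$ respectively. Choose $\alpha^0$ and put $\alpha^T=\alpha^0+N\mathbf1$. For $0\le\lambda<T$, take an integral optimum $z$ for $y(\lambda+1)$ and set

$$\alpha^{\lambda+1}=\big(z\vee\alpha^\lambda\vee(\alpha^T-(T-\lambda-1)\mathbf1)\big)\wedge(\alpha^\lambda+\mathbf1)\wedge\alpha^T.$$

Every $z\in P$ is the average of the points $\lfloor z+\theta\mathbf1\rfloor\in P$, $0\le\theta<1$. Hence the convex function $f$ is affine between $y(\lambda)$ and $y(\lambda+1)$. So $\psi^\lambda=\psi^{y(\lambda+1/2)}$ is optimal at both ends, and every arc with $\psi_e^\lambda>0$ is tight at both $\alpha^\lambda$ and $\alpha^{\lambda+1}$.

Let $\lambda(v,t)$ be the step $\lambda$ with $\alpha_v^\lambda=t$ and $\alpha_v^{\lambda+1}=t+1$. For $e=(u,v)$, complementary slackness shows that

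$$\varphi_e(t):=\psi_e^{\lambda(v,t)}=\psi_e^{\lambda(u,t-b_e)},$$

and that the two steps coincide when this number is positive. Let $\Phi_e(t+1)-\Phi_e(t)=\varphi_e(t)$ and $\Phi_e(0)=0$. The number $\gamma_e=\Phi_e(t+N)-\Phi_e(t)$ does not depend on $t$. Define the *slack of $e$* by

$$s_e(x)=\Phi_e(x_v)-\Phi_e(x_u+b_e).$$

It is nonnegative on $Y$. We also write $\Phi^v(t)$ for the vector on the arcs at $v$ with entries $\Phi_e(t)$ for entering arcs and $\Phi_e(t+b_e)$ for leaving arcs. Thus $\Phi^v(t+1)-\Phi^v(t)$ is the restriction of $\psi^{\lambda(v,t)}$.

**Lemma 4.** *The affine function*

$$g(x)=\sum_{e=(u,v)}\Big(\frac{\gamma_e}{N}(x_v-x_u)+\Phi_e(0)-\Phi_e(b_e)\Big)\tag{2}$$

*equals $\sum_es_e(x)$ on $Y$, and its coefficient at $v\notin I$ is $c_v$. Moreover $s_e(\alpha^\lambda)=0$ for all $e$ and $\lambda$, and $g(\bar x)<0$.*

*Proof.* At $v\notin I$, the signed sum of $\Phi^v(t)$ is affine in $t$ with slope $c_v$. At a terminal, $\Phi^v$ is affine on $N\mathbb Z$. This gives the first two statements.

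If $\alpha^\lambda_u+b_e\le t<\alpha^\lambda_v$, then $\lambda(v,t)<\lambda\le\lambda(u,t-b_e)$, so $\varphi_e(t)=0$. Hence $s_e(\alpha^\lambda)=0$. Finally, $g(\bar x)=g(\bar x)-\sum_j\mu_jg(\alpha^{jN})$, which is negative by (1). □

In particular $g\ge0$ on $Y$, and therefore $\mathrm{exc}(x)\le g(x)$ on $Y$.

### 2.3 Implications and Gates

For $\eta\ge0$ let

$$K_\eta=\{x\in Y:s_e(x)\le\eta,\ e\in E\}.$$

This set is closed under $\wedge$, $\vee$ and translation by $\pm N\mathbf1$. It contains every $x\in Y$ with $g(x)\le\eta$, and $g\le m\eta$ on it.

A *literal* $[v\ge t]$, with $t\in\mathbb Z$, is the statement $x_v\ge t$. It is a *terminal literal* if $v\in I$ and $t\in N\mathbb Z$. We write $\ell\Rightarrow_\eta\ell'$ if every point of $K_\eta$ satisfying $\ell$ satisfies $\ell'$. Implications can be translated by multiples of $N$. Consequently,

$$[v\ge h]\Rightarrow_\eta[i\ge kN]\Rightarrow_\eta[v\ge l]\ \text{ implies that }x_v-x_i\text{ varies by at most }h-l+N\text{ on }K_\eta.\tag{3}$$

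The following *steps* are valid implications, where $e=(u,v)$ is an arc.

- (a) $[u\ge t]\to[v\ge t+b_e]$.
- (b) $[v\ge t]\to[u\ge t']$, if $\Phi_e(t)-\Phi_e(t'-1+b_e)>\eta$.
- (c) $[i\ge t]\to[i\ge N\lceil t/N\rceil]$, for $i\in I$.
- (d) $[u\ge t]\to[u\ge t']$, for $t'<t$.

**Lemma 5.** *If $\ell\Rightarrow_\eta\ell'$, then $\ell'$ is reached from $\ell$ in $O(n^2)$ steps.*

*Proof.* Let $S$ be a set of literals reachable from $\ell$, and let $z\in K_0$. Define $z^S$ as the least vector above $z$ that satisfies all literals reachable from $S$. It is finite, since a high translate of $\alpha^0$ satisfies $\ell$. Closure under (a)–(c) shows that $z^S\in K_\eta$. Taking $S=\{\ell\}$ and a very low translate $z$ of $\alpha^0$, we see that $\ell'$ is reachable.

Consider a shortest chain. By (d), two nonconsecutive literals on the same node have increasing thresholds. Call the least $\lambda$ for which $\alpha^\lambda$ satisfies a literal its *birth*.

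Steps (a), (b), (d) do not increase the birth, since every $\alpha^\lambda$ respects them. So a node occurs at most twice in any part of the chain without a step (c). No step increases $\lceil\text{birth}/N\rceil$, since $\alpha^{jN}\in K_0$. So (c) is used at most once for each terminal. □

A terminal literal $a$ is an *$\eta$-gate* for the interval $[l,h]$ at $v$ if

$$[v\ge h]\Rightarrow_\eta a\Rightarrow_\eta[v\ge l+1].$$

It is then a gate for every larger interval. If $v$ is a terminal, every interval with $l<h$ has a gate.

**Lemma 6.** *Let $l<h\le l+4N$, and assume that $[l,h]$ has no $\eta$-gate at $v$. Then there is a flow $\psi$, called the slope of the interval, such that for all arcs $e$ at $v$*

$$\sum_{t=l}^{h-1}|\Phi^v_e(t+1)-\Phi^v_e(t)-\psi_e|\le M^4\eta.\tag{4}$$

*Proof.* Use the notation of the previous proof, with $z$ very low. Let $x^+=z^{\{[v\ge h]\}}$. Let $x^-=z^S$, where $S$ consists of the terminal literals implied by $[v\ge h]$. Then $x^+,x^-\in K_\eta$, $x^+_I=x^-_I$ and $x^+_v\ge h$. Since there is no gate, $x^-_v\le l$. Put $\psi=\psi^{x^+_I}$.

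Fix $t\in[l,h-1]$ and let $\lambda=\lambda(v,t)$, with $jN\le\lambda<(j+1)N$. On the terminals, $\alpha=\alpha^{jN}$ and $\alpha'=\alpha^{(j+1)N}$ differ in a single coordinate $i$. The point $p=(\alpha^\lambda+\alpha^{\lambda+1})/2$ has excess zero, and $p_v=t+\frac12$. Let $d_t$ be the distance from $t+\frac12$ to the set formed by $l$, $h$ and all the numbers $\alpha_v^{kN}$.

Suppose that $x^+_i\le\alpha_i$, and let $x=x^+\wedge\alpha'\in K_\eta$. Then $x_I\le p_I$ and $x_I\le x^-_I$. Also $x_v-x^-_v\ge x_v-p_v\ge d_t$. Lemma 3, applied to $(x,p)$ and to $(x,x^-)$, gives

$$|\psi^\lambda_e-\psi_e|\le3m\eta/d_t.$$

If instead $x^+_i\ge\alpha'_i$, the same bound follows with $x=x^-\vee\alpha$ and the pairs $(p,x)$, $(x^+,x)$.

The numbers $\alpha_v^{kN}$ divide $[l,h]$ into at most $6n$ parts of length at most $N$. Thus $\sum_t1/d_t\le24nL$, and (4) follows. □

## 3 The Extended Formulation

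### 3.1 Digits and Fingerprints

For $x\in U$ write $r_e(x)=N\kappa_e+\rho_e$ with $0\le\rho_e<N$. For $e=(u,v)$ there is a unique $\omega_e\in\{0,1,2\}$ with

$$\rho_e=\xi_v-\xi_u-(b_e\bmod N)+N\omega_e,\qquad\kappa_e=q_v-q_u-\lfloor b_e/N\rfloor-\omega_e.\tag{5}$$

The *words* of $x$ are the numbers

$$q_v,\quad\xi_v,\quad N-1-\xi_v,\quad q_u-q_v\quad(u,v\in V),\qquad\kappa_e,\quad\rho_e,\quad N-1-\rho_e\quad(e\in E),$$

written with $L$ bits in two's complement. The *digits* of $x$ are the bits of the words, the numbers $\omega_e$, and the residues $\lfloor X/2^p\rfloor\bmod\pi$. Here $X$ is a word read without sign, $0\le p\le L$ and $2\le\pi\le M^{14}$.

We introduce a variable for each digit and impose the following *local constraints*.

- The equations defining the words, including (5), are written position by position modulo $2^L$, with carry variables.
- The residue at position $p$ is twice the residue at position $p+1$ plus bit $p$, modulo $\pi$. The residue at position $L$ is zero.
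- The four top bits of $q_v,\xi_v,\rho_e$ are zero. So are the sign bits of $N-1-\xi_v$, $N-1-\rho_e$ and $\kappa_e$, and all bits of $\xi_i$ for $i\in I$.

There is no overflow, so the solutions are the encodings of the points of $Y\cap U$. Each constraint involves $O(1)$ variables, namely variables from two consecutive positions and possibly one $\omega_e$.

Let $\mathbb F$ be a prime field of order $2^{\Theta(\log^2M)}$. Split the positions of each word into dyadic blocks. The *fingerprint* of a single position is its bit. For a block of length $2^j$ and $(\zeta_1,\dots,\zeta_j)\in\mathbb F^j$, the fingerprint is

$$h_{\rm low}+\zeta_jh_{\rm high},$$

where $h_{\rm low},h_{\rm high}$ are the fingerprints of the two halves for $(\zeta_1,\dots,\zeta_{j-1})$. Each fingerprint is a variable, and each of these equations is a local constraint. In total there are $2^{O(\log^3M)}$ variables.

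A *conjunction* $R$ is a set of statements "variable $=$ value". For a level $d=\Theta(\log^3M)$, introduce a real unknown $\langle R\rangle\ge0$ for every conjunction with $|R|\le d$. The formulation is

$$\begin{aligned}
&\langle\emptyset\rangle=1,\\
&\langle R\rangle=\textstyle\sum_a\langle R\wedge(z=a)\rangle&&\text{for }|R|<d\text{ and every variable }z,\\
&\langle R\rangle=0&&\text{if }R\text{ is contradictory or violates a local constraint},\\
&x_v=N\langle q_v\rangle+\langle\xi_v\rangle&&\text{for }v\in V.
\end{aligned}\tag{6}$$

Here $\langle R\cdot F\rangle$ is defined by linearity whenever $F$ is an affine function of indicators of statements, and $\langle F\rangle=\langle\emptyset\cdot F\rangle$.

Let $Q$ be the projection of (6) onto $x$. The size is $2^{O(\log^6M)}$, and $Y\cap U\subseteq Q$. It remains to prove that $Q\subseteq\mathrm{conv}(Y)$. The constants in $|\mathbb F|$ and $d$ are fixed in Sect. 5.

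Fix a solution of (6). All conjunctions below have size $O(\log^3M)$.

**Lemma 7.** *Let $F$ be an affine function of indicators of digit values, involving $O(\log^2M)$ words, numbers $\omega_e$ and pairs (word, modulus). Assume that, for some arc $e$, $F\ge0$ on $\{x\in U:r_e(x)\ge0\}$. Then $\langle R\cdot F\rangle\ge0$ for every conjunction $R$.*

*Proof.* Add the words of $e$ and of all arcs and nodes involved. Let column $p$ consist of the relevant bits, carries and residues at position $p$, together with the relevant numbers $\omega$.

If $\langle R\rangle>0$, then conditioning on $R$ gives a probability distribution on every two consecutive columns. These distributions agree on single columns, so they are the marginals of a Markov chain. Every realization of the chain satisfies the local constraints of these words. It therefore agrees with a point of $U$ that has $r_e\ge0$. The expectation of $F$ under the chain is $\langle R\cdot F\rangle/\langle R\rangle$. □

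### 3.2 Decision Trees

A *tree* is a decision tree on $U$ with two kinds of queries.

- It can *read* a digit.
- It can *compare* a word with a constant. The answer is the highest position at which they differ, or "equal".

A comparison determines the order of the two numbers. It *prescribes* the bits of the word at the reported position and above, or all bits if the answer is "equal". It counts as reading the bit at the reported position. Trees may depend on $g$, as they are only used in the proof.

We *simulate* a comparison with a fresh uniform $\zeta\in\mathbb F^{\log L}$. If the word and the constant have the same fingerprint, answer "equal". Otherwise descend through the blocks to a single bit, entering the upper half whenever its fingerprint differs from that of the constant. The last bit differs from the constant, except on conjunctions of weight zero, which we discard.

For fixed random choices, a simulated tree only reads variables. Each of its leaves is a conjunction $\Omega$ and corresponds to a leaf of the original tree. Let $W_\Omega$ be the number of bits prescribed by that leaf that are wrong, viewed as an affine function of the bits.

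**Lemma 8.** *For a tree of depth $d_0=O(\log^2M)$ and a fixed conjunction $R$,*

$$\mathbb E\sum_\Omega\langle R\wedge\Omega\cdot W_\Omega\rangle\le\varepsilon\langle R\rangle,\qquad\varepsilon=d_0L\log L/|\mathbb F|.$$

*Proof.* Fix a comparison and a position $p$. If bit $p$ is prescribed wrongly, some block containing $p$ has the same fingerprint as in the constant, although bit $p$ differs. So for some $j$, the block of length $2^j$ containing $p$ matches while one of its halves does not.

Fix $\zeta_1,\dots,\zeta_{j-1}$ and the values of the fingerprints of the two halves. Then at most one $\zeta_j$ has this effect. The bound follows by summing over these values, over the paths that lead to the comparison, and over $j$, $p$ and the depth. □

**Lemma 9.** *Let $X$ be a word, $p$ a position and $S$ a set of at most $M^{12}$ integers. A tree of depth $O(\log M)$ reads $O(\log M)$ digits that rule out every value of $\lfloor X/2^p\rfloor$ in $S$ other than the true one.*

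*Proof.* As in the halving algorithm [11], compare $X$ with the bitwise majority of the values not yet ruled out. A difference at a position $\ge p$ rules out at least half of them, and we repeat.

If there is no such difference, $\lfloor X/2^p\rfloor$ is known. Its nonzero differences from the elements of $S$ have at most $M^{13}$ prime factors in total. We read its residue modulo a prime $\pi\le M^{14}$ that is not among them. □

## 4 Short Certificates of Slack

Fix $H>0$ and put $\eta=H/M^4$. In this section $\Rightarrow$ means $\Rightarrow_H$, and gates are $H$-gates. An arc is *violated* by $x\in U$ if $r_e(x)<0$ or $s_e(x)>H/M^6$.

An *$H$-certificate* is a conjunction $R$ of at most $C_1\log M$ digit values that has a *witness tree*. This is a tree of depth at most $C_2\log^2M$ which returns a violated arc for every $x\in U$ satisfying $R$. The absolute constants $C_1,C_2$ are taken large enough for the constructions below. A tree *finds* a certificate if it reads the digits of a certificate satisfied by $x$.

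We fix a node $w$ and evaluate literals at the *normalized* point $x-Nq_w\mathbf1$, again written $x$. Evaluating a literal takes $O(1)$ comparisons. Suppose $x$ violates a given implication $\Rightarrow_\eta$ or $\Rightarrow_H$. Then binary search along the chain of Lemma 5 finds a violated step. It has type (a) or (b), so we obtain a violated arc in depth $O(\log M)$.

A node $u$ is *tied* if $x_u-x_w$ varies by at most $M^2N$ on $K_\eta$. Then $q_u-q_w$ ranges on $K_\eta$ over an interval $[k',k'']$ of $O(M^2)$ integers. A point with $q_u-q_w\notin[k',k'']$ violates one of the implications

$$[u\ge(k''+1)N]\Rightarrow_\eta[w\ge N],\qquad[w\ge0]\Rightarrow_\eta[u\ge k'N].$$

To *pin* $u$, a tree locates $q_u-q_w$ in this interval by binary search and applies Lemma 9 to the interval. If the value is outside the interval, the digits read form a certificate. In any case, every point with these digits either has the same $q_u-q_w$ as $x$ or violates one of the two implications.

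### 4.1 Following One Path

A *state* is a tuple $\Sigma=(p,t,\delta,a)$, where $p$ is a node, $t$ and $\delta\ge0$ are integers, and $a$ is a terminal literal with

$$[p\ge t-\delta]\Rightarrow a\Rightarrow[p\ge t-4N].$$

Put $\ell(\Sigma)=[p\ge t-4n\delta]$. A point *violates* $\Sigma$ if $x_p\ge t$ and $a$ is false.

**Lemma 10.** *For every state $\Sigma=(p,t,\delta,a)$ there are nodes $p=v_0,\dots,v_r$ with $r<n$, integers $t=t_0,\dots,t_r$ and, for some indices $i$, states $\Sigma_i=(v_i,t_i',\delta_i,a_i)$ with $t_i'\le t_i$, such that the following hold.*

1. *$\ell(\Sigma)\Rightarrow a_i\Rightarrow\ell(\Sigma_i)$ and $2\delta<\delta_i\le N$.*
2. *If $u$ is one of the $v_i$, or the terminal of $a$ or of some $a_i$, then $x_u-x_p$ varies by at most $20N$ on $K_\eta$.*
3. *Assume that all these nodes are tied. For each $i$, a tree of depth $O(\log M)$ finds a certificate whenever $a$ is false, $x_{v_i}\ge t_i$, $a_i$ is true (if defined), and $x_{v_{i+1}}<t_{i+1}$ (if $i<r$).*

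*Proof.* *A reference point.* The points of $K_\eta$ with $a$ false are closed under $\vee$. Choose one of them, $z$, that maximizes every coordinate bounded above on this set and exceeds $t+n(N+\|b\|_\infty)$ in all other coordinates.

Put $\Delta=t-z_p$. A translate of the second implication of $\Sigma$ gives $\Delta\le5N$. Let $\sigma$ be the largest power of two not exceeding $\max\{1,\Delta/4n\}$. Then $\Delta<8n\sigma$ and $\sigma\le N$.

As long as some set $W\subseteq V\setminus I$ satisfies

$$p\in W,\qquad z+\sigma\mathbf1_W\in P,\qquad\sigma c(W)\le\eta,\tag{7}$$

replace $z$ by $z+\sigma\mathbf1_W$ and recompute $\Delta$ and $\sigma$. During the first $M^3$ replacements, $g(z)\le(m+M^3)\eta\le H$. So $z\in K_H$ and $a$ is false at $z$, which gives $\Delta>\delta\ge0$. Each replacement multiplies the integer $\Delta$ by at most $1-1/8n$. Hence the process stops within $M^3$ replacements.

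Put $D_0=M^{10}\sigma$ and $D=nD_0$. If $D>N$, take $r=0$ and leave $\Sigma_0$ undefined. Properties 1 and 2 then hold by (3), and only the last part of the proof is needed. Until that part we assume $D\le N$.

*The path.* We grow a set $W$, starting from $\{p\}$, so that with $k=|W|$

$$\ell(\Sigma)\Rightarrow[u\ge z_u-kD_0],\qquad u\in W.\tag{8}$$

This holds at the start because $4n\delta\le32n^2\sigma\le D_0$. We stop as soon as some $u\in W$ has a gate for

$$Z_u=[z_u-4D,\ z_u-kD_0].$$

Otherwise $W$ contains no terminal, and Lemma 6 gives a slope $\psi^u$ for each $Z_u$. If an arc with $r_e(z)<\sigma$ leaves $W$, we add its head. This preserves (8), and we call the arc *forward*.

CLAIM. *If there is no such arc, then some arc $e=(u,v)$ entering $W$ has $\psi^v_e\ge\varphi_0:=H/(M^5\sigma)$.*

PROOF. Since (7) fails, $c(W)>\eta/\sigma\ge m\varphi_0$. Write each $c_u$ as the signed sum of $\psi^u$ at $u$. Then a leaving arc contributes at most zero to $c(W)$, and an entering arc $(u,v)$ contributes $\psi_e^v$. An arc $e=(u,v)$ inside $W$ contributes $\psi^v_e-\psi^u_e$, which we now bound.

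If $r_e(z)\ge2D$, then $s_e(z)\le H$ and (4) on $[z_v-2D,z_v-D]$ give $D\psi^v_e\le(M^4+1)H$. If $r_e(z)<2D$, then $Z_v$ and $Z_u+b_e$ both contain $[z_v-4D,z_v-3D]$, so $D|\psi^v_e-\psi^u_e|\le2M^4H$. In both cases the contribution is at most $2M^4H/D\le\varphi_0/M$. This proves the claim.

For the arc of the claim,

$$\Phi_e(z_v-kD_0)-\Phi_e(z_v-(k+1)D_0)\ge\varphi_0D_0-M^4H>H.$$

Hence $[v\ge z_v-kD_0]\Rightarrow[u\ge z_u-(k+1)D_0]$. We add $u$ to $W$ and call the arc *backward*.

The process stops at the latest when $W$ contains a terminal. Let $v_0,\dots,v_r$ be the path of added arcs from $p$ to a node $v_r$ that has a gate $a_r$. Put

$$t_i=z_{v_i}+\Delta-i(\sigma-1)\ \ge\ z_{v_i}+\sigma.$$

Along the path, $z$ increases by at most $N+\|b\|_\infty$ per arc. So the initial choice of $z$ gives

$$[v_i\ge z_{v_i}+1]\Rightarrow_\eta a.\tag{9}$$

This also holds when $D>N$.

*The states.* Put $\Sigma_r=(v_r,z_{v_r},kD_0,a_r)$, with the final value of $k$. If $v_i$ is followed by a forward arc, $\Sigma_i$ is undefined.

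Now let $v=v_i$ be followed by a backward arc $e$. Consider the intervals

$$Z^j=[z_v-2^{j+2}D,\ z_v-2^jD],\qquad j\ge0,\ 2^jD\le N.$$

The interval $Z^0$ has no gate, and $\psi^v$ satisfies (4) on it.

- If no $Z^j$ has a gate, leave $\Sigma_i$ undefined and let $l$ be the left end of the last one. Then $l\le z_v-N$.
- Otherwise let $Z^j$ be the first one with a gate. Let $l$ be least such that $[l,z_v-2^jD]$ has no gate, so that $z_v-2^{j+2}D<l\le z_v-2^{j+1}D$. Let $a_i$ be a gate for $[l-1,z_v-2^jD]$, so that $a_i\Rightarrow[v\ge l]$. Put $\Sigma_i=(v,z_v,2^jD,a_i)$. Replace $Z^j$ by $[l,z_v-2^jD]$ and discard the later intervals.

Property 1 follows from (8) and $D_0>2\Delta$. A translate of $a$ by $4N$ implies $[p\ge t]$, so (8) also gives $a\Rightarrow[v_i\ge z_{v_i}-5N]$. Together with (9) and (3), this gives property 2.

For a backward arc, the remaining intervals $Z^j$ have no gates and cover $[l,z_v-D]$. The overlap of $Z^{j-1}$ and $Z^j$ has length $2^jD$. By (4), their slopes on $e$ differ by at most $2M^4H/(2^jD)$. Thus all these slopes are at least $\varphi_0/2$ on $e$, and

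$$\sum_{t'=l}^{z_v-D-1}\max\{0,\ \varphi_0/2-\varphi_e(t')\}\le M^5H.\tag{10}$$

*The certificate.* A *period* is an interval $[kN,(k+1)N)$. A *cell* is the set of integers in one period that have the same $\lfloor\xi/\sigma\rfloor$. Let $v=v_i$.

If $v$ is followed by a forward arc $e$, the assumptions of property 3 force $r_e(x)<0$. The sign bit of $\kappa_e$ is then a certificate. In the other cases we declare some points of $[l,z_v]$ *bad*.

- If $i=r$, all of them are bad. Here $l=z_v-4D$, or $l=z_v-N$ when $D>N$.
- If $v$ is followed by a backward arc $e$, then $t'$ is bad if $t'<l+\sigma$, or $t'>z_v-D$, or $\Phi_e(t')-\Phi_e(t'-\sigma)\le H/M^6$.

A point that is bad only for the last reason accounts for at least $H/(4M^5)$ of the sum (10) on $[t'-\sigma,t')$. So at most $4M^{10}$ such points can be pairwise at distance $\ge\sigma$. In all cases, at most $M^{12}$ cells of any one period contain a bad point. The cell of $x_v$ contains none, because $x_v\ge z_v+\sigma$.

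The tree pins $v$ and the terminals of $a$ and $a_i$. By Lemma 9, it then rules out all cells with a bad point in the period of $x_v$. For a backward arc $e$, the assumptions give $r_e(x)\ge\sigma$. The tree then also reads a nonzero bit of $\kappa_e$, or a nonzero bit of $\rho_e$ at a position $\ge\log\sigma$.

Let $x'\in U$ have all these digits. We show how a witness tree finds a violated arc. Unless $x'$ violates one of the implications used in pinning, $a$ is false at $x'$, $a_i$ is true if it is defined, and $x'_v$ is in the period of $x_v$. There are three cases.

- If $x'_v>z_v$, then $x'$ violates (9).
- If $x'_v<l$, then $l>z_v-N$, so $a_i$ is defined. The point $x'$ violates $a_i\Rightarrow[v\ge l]$.
- Otherwise $x'_v$ is a point of $[l,z_v]$ that is not bad, so we are in the backward case. Either $r_e(x')<0$, or $r_e(x')\ge\sigma$ and $s_e(x')\ge\Phi_e(x'_v)-\Phi_e(x'_v-\sigma)>H/M^6$.

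The cases are distinguished by $O(1)$ comparisons, so the digits form a certificate. □

### 4.2 A Search with Logarithmically Many Rounds

**Lemma 11.** *For every state $(w,t,0,a)$ with $t\le N$, a tree of depth $O(\log^2M)$ finds a certificate for every point that violates the state.*

*Proof.* By property 1, a sequence of states obtained by repeated use of Lemma 10 has length at most $L$. By property 2, all nodes that occur are therefore tied.

The tree keeps a violated state $\Sigma$ and a set $\mathcal B$ of literals that are true at $x$. Initially $\mathcal B=\{[w\ge0]\}$. For a literal $\ell$, let $\mu(\ell)$ be the number of terminal literals implied by $\ell$ and by no member of $\mathcal B$. Put $\mu=\mu(\ell(\Sigma))$. Initially $\mu\le\mu([w\ge N])\le|I|$, by translation invariance. Call a terminal literal $a'$ *heavy* if $\mu(a')>\mu/2$.

One round is as follows. A *position* is a pair $(\Sigma',i)$, where $i$ is an index on the path that Lemma 10 assigns to $\Sigma'$. We define a walk starting at $(\Sigma,0)$. From $(\Sigma',i)$ it goes to $(\Sigma'_i,0)$ if $a_i$ is defined and heavy. Otherwise it goes to $(\Sigma',i+1)$, or ends if $i=r$. The walk has at most $nL$ positions and is determined by $\Sigma$ and $\mathcal B$. By property 1, $\ell(\Sigma)$ implies every literal $a_i$ met on it.

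A position is *good* if the terminal literal of $\Sigma'$ is false and $x_{v_i}\ge t_i$. The first position is good. By binary search we find a good position $(\Sigma',i)$ that is last or whose successor is not good. There are four cases.

1. $a_i$ is heavy. Since $x_{v_i}\ge t_i'$ and the successor is not good, $a_i$ is true. We add it to $\mathcal B$, which reduces $\mu$ by more than half.
2. $a_i$ is undefined, or it is true and not heavy. Property 3 gives a certificate.
3. $a_i$ is false and is implied by some $\ell\in\mathcal B$. Pinning the nodes of $\ell$ and $a_i$ gives a certificate, because their values of $q_u-q_w$ determine that this implication is violated.
4. $a_i$ is false, not heavy, and implied by no member of $\mathcal B$. Then $x$ violates $\Sigma'_i$, which replaces $\Sigma$. We have $\mu(\ell(\Sigma'_i))\le\mu(a_i)\le\mu/2$.

Cases 1 and 4 require $\mu\ge1$ and at least halve $\mu$. So there are $O(\log n)$ rounds, each of depth $O(\log M)$. □

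Lemmas 10 and 11 have mirror images for upper bounds $x_v\le t$, obtained by replacing $x$ with $-x$ and reversing all arcs. Indeed, this preserves $r_e$, $s_e$, gates and the statements of Lemmas 5 and 6. Periods and cells are still intervals of length at most $N$ and $\sigma$.

**Proposition 12.** *For every $v\notin I$ there is a tree that reads $O(\log M)$ bits, makes no comparison, and selects an interval $J\subseteq[0,N-1]$, possibly empty, and a flow satisfying (4) on $J$ with right-hand side $M^4H$. A further tree of depth $O(\log^2M)$ finds an $H$-certificate whenever $\xi_v\notin J$.*

*Proof.* Take $w=v$. For a gate $a$ for $[0,N-1]$, let $l(a)$ be the largest $l$ with $a\Rightarrow[v\ge l]$. Let $h(a)$ be the least $h$ with $[v\ge h+1]\Rightarrow a$.

If $a=[i\ge kN]$, translation gives $q_i-q_v\in\{k-1,k\}$ on $K_H$. So there are at most $2n$ gates. We *presume* $a$ true when $q_i-q_v\equiv k\pmod2$, and false otherwise. If the presumption is wrong, then $q_i-q_v\notin\{k-1,k\}$, and pinning $i$ gives a certificate.

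Keep one gate for each undominated pair $(l(a),h(a))$, where a larger $l$ and a smaller $h$ are better. Order these gates as $a_1,\dots,a_r$, so that $l$ and $h$ both increase. By binary search find $j$ such that $a_j$ is presumed true or $j=0$, and $a_{j+1}$ is presumed false or $j=r$. Put

$$J=[l(a_j),\ h(a_{j+1})],$$

with left end $0$ if $j=0$ and right end $N-1$ if $j=r$.

Suppose $J$ has at least two points. A gate for $J$ would be dominated by some $a_s$ with both $s>j$ and $s\le j$. So there is none, and Lemma 6 applies. If $J$ has fewer than two points, any flow will do.

If $\xi_v>h(a_{j+1})$, then either the presumption on $a_{j+1}$ is wrong or $x$ violates the state $(v,h(a_{j+1})+1,0,a_{j+1})$. In the second case we use Lemma 11. If $\xi_v<l(a_j)$, we use the mirror image. □

## 5 Exactness of the Formulation

Suppose that the fixed solution of (6) projects to $\bar x\notin\mathrm{conv}(Y)$, and construct $g$ as in Sect. 2. We shall prove that $g(\bar x)\ge0$, which contradicts Lemma 4.

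Let $G=2^{O(\log^2M)}$ bound the number of conjunctions of at most $C_1\log M$ digit values. Choose an integer $\Lambda=O(\log^2M)$ with $2^\Lambda\ge M^{19}G$. All trees below have depth $O(\log^2M)$. We choose $\mathbb F$ so that $\varepsilon\le2^{-\Lambda}$ in Lemma 8, and then choose $d$ large enough for Lemmas 7 and 8. These choices depend only on $M$.

### 5.1 Splitting the Slack by Scale

The *norm* of an affine function of the bits is the sum of the absolute values of its coefficients, including the constant term. Choose an integer $k^*$ such that $2^{k^*}$ exceeds every $\gamma_e$ and the norm of every summand of (2).

For $v\notin I$ and each integer $k<k^*$, Proposition 12 with $H=2^k$ gives an interval $J^k_v$ and a flow $\psi$, both depending on $x$. For $k=k^*$ take $J^k_v=[0,N-1]$ and $\psi=\gamma/N$, which also satisfy (4). Put

$$F_v^k(t)=\Phi^v(l)+(t-l)\psi,$$

where $l$ is the left end of $J_v^k$. For a terminal take $J^k_v=\{0\}$ and $F^k_v=\Phi^v(0)$.

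Define the vector $\mathrm{err}^k_v$ to be $\Phi^v(\xi_v)-F^k_v(\xi_v)$ if $\xi_v\in J^k_v$, and zero otherwise. Its signed sum is zero, and its entries are at most $M^42^k$ in absolute value. For $e=(u,v)$ put

$$s^k_e=s_e-\mathrm{err}^k_{v,e}+\mathrm{err}^k_{u,e},\qquad C^k_v=\mathrm{err}^k_v-\mathrm{err}^{k-1}_v,\qquad B^k_e=\min\{s^k_e,\ M^52^k\}.$$

If $\xi_u\in J_u^k$ and $\xi_v\in J_v^k$, then $s^k_e$ equals

$$\hat s^k_e=\gamma_e(q_v-q_u)+F^k_{v,e}(\xi_v)-F^k_{u,e}(\xi_u).$$

In particular, $B^{k^*}_e$ is the summand of (2) that belongs to $e$.

Since $s_e^{k-1}-s^k_e=C^k_{v,e}-C^k_{u,e}$, the function

$$\Theta^k_e=C^k_{v,e}-C^k_{u,e}+B^k_e-B^{k-1}_e\tag{11}$$

equals $(s^{k-1}_e-M^52^{k-1})^+-(s^k_e-M^52^k)^+$. As $|s^k_e-s_e|\le2M^42^k$, the first argument exceeds the second by at least $2^k$. Hence

$$\Theta^k_e\ge0,\qquad\text{and}\qquad\Theta^k_e\ge2^k\ \text{ if }\ s_e\ge2M^52^k.\tag{12}$$

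We now approximate the terms of (11) by trees. In the next lemma, $j=k-1$ for $C_v^k$ and $j=k$ for $B^k_e$.

**Lemma 13.** *For each of $C_v^k$ and $B^k_e$, $k\le k^*$, there is a tree of depth $O(\log^2M)$ whose leaves return affine functions of the bits of $O(1)$ words, of norm at most $M^52^k$. For $C_v^k$, each leaf returns a vector of such functions with signed sum zero. The tree starts by reading a conjunction $R_0$ of digits, which selects the intervals $J$ and predicts some bits. Every leaf is of one of three kinds.*

1. *Quiet. The leaf prescribes all predicted bits. Wherever $R_0$ and these bits hold, the returned function equals $F_v^{k-1}(\xi_v)-F_v^k(\xi_v)$, respectively $\hat s^k_e$. Moreover, $R_0$ and the negation of any one predicted bit form a $2^j$-certificate.*
2. *Certified. The tree has read a $2^j$-certificate.*
3. *Failed. The tree has read a $2^{k+\Lambda}$-certificate, and $k+\Lambda<k^*$.*

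*If $x\in U$ reaches a quiet or certified leaf, with $r_e(x)\ge0$ in the case of $B^k_e$, then the returned value is within $2^{k-\Lambda}$ of the true value.*

*Proof.* For $B_e^{k^*}$, and for $C^k_v=0$ at a terminal, one quiet leaf suffices. Otherwise the tree has three phases.

*First phase.* We use the following operation on a word $X$ and a *window* $[X_1,X_2]$. If $X_1=X_2$, predict all bits of $X$ and put $\hat X=X_1$. Otherwise let $p$ be least with $2^p\ge X_2-X_1$. On the window, $\lfloor X/2^p\rfloor$ takes at most two consecutive values. Read bit $p$, use it to choose between them, and predict all bits at positions $\ge p$ accordingly. Let $\hat X$ be $X$ with these bits replaced by their predictions.

If $X$ is in the window, the predictions are correct. For any $X_0$ in the window, $\hat X-X_0$ has norm $O(X_2-X_1)$.

For $C^k_v$, select $J^k_v$ and $J_v^{k-1}$, and use their intersection as the window for $\xi_v$. The *formula* is $F^{k-1}_v(\hat\xi_v)-F_v^k(\hat\xi_v)$. Its signed sum is zero. The entries of $F_v^{k-1}-F_v^k$ are $O(M^42^k)$ on the window, so the norm is $O(M^42^k)$.

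For $B^k_e$, select $J^k_u$ and $J^k_v$ and read $\omega_e$. Let $\Pi$ be the set of points of $U$ with these digits and with

$$\xi_u\in J_u^k,\qquad\xi_v\in J^k_v,\qquad r_e\ge0,\qquad s_e\le2^k.$$

Let $\nu$ be the smaller of the slopes of $F^k_{u,e}$ and $F^k_{v,e}$. By (5), for one of the two words $\xi\in\{\xi_u,\xi_v\}$,

$$\hat s^k_e=\gamma_e\kappa_e+\nu\rho_e+\nu'\xi+\text{constant}.\tag{13}$$

We claim that each of the three terms varies by $O(M^42^k)$ on $\Pi$. The slack $s_e$ is $\gamma_e\kappa_e$ plus the sum of $\varphi_e$ over an interval of length $\rho_e$. This interval starts in a translate of $J^k_u$ and ends in a translate of $J_v^k$, and $\omega_e$ fixes their relative position. If $\delta$ is the distance between the two translates, then $\rho_e\ge\delta$, and (4) gives

$$2^k\ge s_e\ge\gamma_e\kappa_e+\nu(\rho_e-\delta)-2M^42^k.$$

This bounds the first two terms. Since $|\hat s^k_e|\le(2M^4+1)2^k$ on $\Pi$, the claim follows for the third.

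Use the ranges of $\kappa_e,\rho_e,\xi$ on $\Pi$ as windows. The formula is (13) with these words replaced by $\hat\kappa_e,\hat\rho_e,\hat\xi$. Its norm is $O(M^42^k)$.

If a predicted bit is wrong, then either some $\xi$ lies outside its interval $J$, or $e$ is violated. In the first case, Proposition 12 and the witness tree of the certificate it finds give a violated arc. So $R_0$ with a wrong predicted bit is a $2^j$-certificate. For the same reason, $R_0$ itself is a certificate if $J^k_v\cap J^{k-1}_v$, respectively $\Pi$, is empty. In that case we pass to the third phase.

*Second phase.* Check the predicted bits by comparisons. A reported difference completes a certificate. If there is none, test whether each $\xi$ lies in its intervals $J$. If it does not, run the search of Proposition 12 and read the digits of the proposed certificate.

If a certificate has been read, go to the third phase. In every other case, including inconsistent answers, return the formula. If $x$ reaches such a leaf, then each $\xi$ is in its intervals and the predictions are correct. The returned value is then exact. For $B^k_e$ this uses that the formula is at most $M^52^k$.

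*Third phase.* By (4), for $k'\le k+\Lambda$, the interval $J^{k'}_v$ splits into $M^{O(1)}2^{2\Lambda}$ subintervals on each of which every entry of $\Phi^v-F_v^{k'}$ varies by at most $2^{k-\Lambda-3}$. Binary search therefore approximates $\mathrm{err}^{k'}_v$ to this accuracy, by a constant vector with signed sum zero. This settles $C_v^k$.

For $B^k_e$, run the first two phases for $B_e^{k'}$, where $k'=\min\{k+\Lambda,k^*\}$. If they read a certificate, fail and return $0$. Otherwise their formula gives $s^{k'}_e$. Its coefficients decrease geometrically within each word, so reading $O(\Lambda)$ bits approximates it within $2^{k-\Lambda-1}$.

The numbers $s_e^k$ and $s_e^{k'}$ differ by four entries of the vectors $\mathrm{err}$. We thus approximate $s_e^k$ within $2^{k-\Lambda}$. Return the result truncated to $[-2M^42^k,\,M^52^k]$. □

### 5.2 Summing over the Scales

Simulate the trees of Lemma 13. Let $\bar C^k_v$ and $\bar B^k_e$ be the expected values of

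$$\sum_\Omega\langle\Omega\cdot(\text{function returned at }\Omega)\rangle.$$

Then $\bar C^k_v$ has signed sum zero, $|\bar B^k_e|\le M^52^k$, and $\sum_e\bar B_e^{k^*}=g(\bar x)$.

For $k\le k^*$, let $\Gamma_k$ be the sum of $\langle R\rangle$ over all $2^k$-certificates $R$. Put $\Gamma_k=0$ for $k>k^*$. Let $k_0=\lceil\log(2M^{11})\rceil$.

**Lemma 14.** *For every integer $k\le k^*$,*

$$\sum_e(\bar B^k_e-\bar B^{k-1}_e)\ \ge\ \frac{2^k\Gamma_{k+k_0}}{G}-M^72^k\big(2^{-\Lambda}\Gamma_{k-1}+\Gamma_{k-1+\Lambda}\big).$$

*Proof.* Choose a $2^{k+k_0}$-certificate $R^*$ with $\langle R^*\rangle\ge\Gamma_{k+k_0}/G$. If $\Gamma_{k+k_0}=0$, omit $R^*$ from what follows.

Fix $e=(u,v)$ and consider the following tree. It reads the digits of $R^*$. If they all hold, it runs the witness tree of $R^*$, which we arrange to return some arc at every leaf. It then runs the trees for the four terms of (11).

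At a leaf $\Omega$ of the simulation, let $\Theta_\Omega$ be the resulting expression (11). Its norm is at most $4M^52^k$. Let $\chi_\Omega=1$ if the witness tree was run and returned $e$, and $\chi_\Omega=0$ otherwise. We bound

$$\mathbb E\sum_\Omega\langle\Omega\cdot(\Theta_\Omega-2^k\chi_\Omega)\rangle\tag{14}$$

from below by separating the leaves into three classes.

CASE 1: One of the four trees failed. Each such leaf contains a $2^{k-1+\Lambda}$-certificate, and $k-1+\Lambda<k^*$. So these leaves have total weight at most $\Gamma_{k-1+\Lambda}$. They contribute at least $-5M^52^k\Gamma_{k-1+\Lambda}$.

CASE 2: No tree failed, and either $R^*$ holds or some tree ended at a certified leaf. Then $\Omega$ contains a $2^{k-1}$-certificate.

Let $x\in U$ have $r_e(x)\ge0$, and suppose that all digits read or prescribed by the leaf are correct at $x$. Then $x$ reaches the corresponding leaf of the exact tree. If $\chi_\Omega=1$, then $s_e(x)>2^{k+k_0}/M^6\ge2M^52^k$. By (12) and Lemma 13,

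$$\Theta_\Omega(x)\ge2^k\chi_\Omega-4\cdot2^{k-\Lambda}.$$

So $\Theta_\Omega-2^k\chi_\Omega+4\cdot2^{k-\Lambda}$ becomes nonnegative on $\{x\in U:r_e\ge0\}$ after adding $5M^52^k$ for each wrong digit. Digits that have been read are never wrong under $\Omega$. By Lemma 7, the leaf contributes at least

$$-4\cdot2^{k-\Lambda}\langle\Omega\rangle-5M^52^k\langle\Omega\cdot W_\Omega\rangle.$$

Apply Lemma 8 to each $2^{k-1}$-certificate and sum. These leaves contribute at least $-(4\cdot2^{-\Lambda}+5M^5\varepsilon)2^k\Gamma_{k-1}$.

CASE 3: All four trees are quiet and $R^*$ does not hold. Here $\chi_\Omega=0$. Wherever the digits of the four first phases and all predicted bits are correct, $\Theta_\Omega$ equals

$$(F^{k-1}_{v,e}-F^k_{v,e})(\xi_v)-(F^{k-1}_{u,e}-F^k_{u,e})(\xi_u)+\hat s^k_e-\hat s^{k-1}_e=0 .$$

By Lemma 7, the leaf contributes at least $-4M^52^k$ times the sum of $\langle\Omega\wedge(\beta\text{ is wrong})\rangle$ over the predicted bits $\beta$.

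Each such $\beta$ is prescribed by the leaf, and the conjunction $\Omega\wedge(\beta\text{ is wrong})$ contains a $2^{k-1}$-certificate. Lemma 8, again applied to each certificate, shows that these leaves contribute at least $-4M^5\varepsilon2^k\Gamma_{k-1}$.

Altogether, (14) is at least $-M^62^k(2^{-\Lambda}\Gamma_{k-1}+\Gamma_{k-1+\Lambda})$. Now sum over $e$. The terms $\bar C^k_v$ cancel at every node, and the terms with $\chi_\Omega$ add up to $2^k\langle R^*\rangle$. □

*Proof of Proposition 2.* The sum $\Gamma=\sum_{k\le k^*}2^k\Gamma_k$ is finite and nonnegative. Add the inequalities of Lemma 14 over all integers $k\le k^*$. The left-hand sides telescope to $g(\bar x)$, because $\bar B^k_e\to0$ as $k\to-\infty$. Hence

$$g(\bar x)\ \ge\ \Gamma\Big(\frac1{4M^{11}G}-\frac{4M^7}{2^\Lambda}\Big)\ \ge\ 0.$$

This contradicts Lemma 4, so $Q\subseteq\mathrm{conv}(Y)$. □

This completes the proof of Theorem 1.

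### 5.3 An Extended Formulation for Transshipments over Time

Consider a network with transit times $\tau_a\ge0$, a time horizon, sources $S^+$ and sinks $S^-$. As usual, no arc enters a source or leaves a sink. Put $S=S^+\cup S^-$. Let $\mathcal T$ be the set of pairs $(u,d)$ of finite capacities $u\ge0$ and supplies $d\in\mathbb R^S$ for which a transshipment over time exists in the continuous-time model [8,18]. The time-expanded network gives a formulation of $\mathcal T$ of pseudo-polynomial size.

**Corollary 15.** *If the transit times and the horizon are rational, then $\mathcal T$ has an extended formulation of size $2^{O(\log^6M)}$, where $M$ is the encoding length of the network, the transit times and the horizon.*

*Proof.* Take the horizon as the unit of time. We use two known facts; see [8,18].

First, assume that $d(S)=0$, $d\ge0$ on $S^+$ and $d\le0$ on $S^-$. By Klinz's criterion, a transshipment exists if and only if $d(S')\le o(S')$ for all $S'\subseteq S$. Here $o(S')$ is the maximum value of a flow over time from $S^+\cap S'$ to $S^-\setminus S'$.

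Second, $o(S')$ is the minimum of

$$\sum_{a=(v,w)}u_a\max\{0,\ \alpha_w-\alpha_v-\tau_a\}$$

subject to $\alpha\le0$ on $S^+\cap S'$ and $\alpha\ge1$ on $S^-\setminus S'$. By truncation we may assume $0\le\alpha\le1$.

Let $X$ be the mixed-integer dual network set defined by

$$\begin{gathered}
y\in\{0,1\}^S,\qquad0\le\alpha\le1,\qquad\alpha_i\le y_i\ (i\in S^+),\qquad\alpha_i\ge y_i\ (i\in S^-),\\
\beta_a\ge\alpha_v,\qquad\beta_a\ge\alpha_w-\tau_a\qquad(a=(v,w)).
\end{gathered}$$

With $S'=\{i:y_i=0\}$, the criterion says that

$$\sum_{a=(v,w)}u_a(\beta_a-\alpha_v)\ge\sum_{i\in S}d_i(1-y_i)$$

is valid for $\mathrm{conv}(X)$. The coefficients of this inequality are linear in $(u,d)$. Farkas' lemma, applied to the formulation of Theorem 1, expresses its validity by a linear system of the stated size. □
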